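\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{\mathbb{E}}
\def\W{\mathbb{W}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\K{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\bmu{\boldsymbol{\mu}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}

\begin{document}

\title{\bf The Exact Threshold for Testing Conditional Local Independence of It\^o Processes under Moment Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional local independence is the basic notion of non-causality for stochastic dynamical systems. The local covariance test for It\^o processes relies on estimating two filters at fast rates. In this paper, we determine what can be tested without such a premise. Our null hypothesis contains all locally independent It\^o processes, with arbitrary memory and latent coordinates, whose drifts obey given second-moment bounds. An alternative is then either detectable with exponentially small error or undetectable at every sample size. For smooth, partially observed diffusions we find the exact threshold $\Theta$ between the two cases. It is the mean absolute gain in the optimal filtering equation, and equals $\E\int|\partial_\alpha\lambda_\beta|\,dt$ under full observation. If the slacks in the bounds for the cause and the effect have a product below $\Theta$, a test that involves no filtering succeeds, whatever the remaining bounds are. If the product is above $\Theta$, every test fails once the bound for one further conditioning process is large enough. Effects that act with a fixed delay behave differently: they are detectable under all finite moment bounds. For a linear delayed effect we obtain the detection boundary, of order $1/\log N$, with its sharp constant.
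\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic differential equations are a standard language for causal mechanisms that unfold in continuous time \cite{BM26}. In such a system, the absence of a direct influence is expressed by \emph{conditional local independence} \cite{Sch70,FF96}. A process $X_\beta$ is locally independent of $X_\alpha$ given $X_C$ when the past of $X_\alpha$ does not improve the prediction of the drift of $X_\beta$ made from the past of $X_C$. Algorithms that learn local independence graphs \cite{Did08,MMH18} need a test of this hypothesis.

Christgau, Petersen and Hansen \cite{CPH23} constructed the local covariance test for counting processes. Liu, Sun and Wang \cite{LSW25}, whose paper is our starting point, carried it over to It\^o processes and replaced boundedness conditions by moment bounds. Their level guarantee requires estimates of two filters whose errors have a product of order $o(N^{-1/2})$, and they verify this for Ornstein--Uhlenbeck (OU) processes. Recent tests of Granger causality in discrete time rest on the same type of condition \cite{SS26}. For nonlinear systems with latent coordinates, the filters are functionals of the whole past and such rates are hard to justify. This raises the question of whether local independence can be tested from the moment bounds alone, and against which alternatives.

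The static theory suggests a negative answer. Shah and Peters \cite{SP20} proved that a valid test of conditional independence has no power against any alternative, even for bounded variables. This has since been extended to functional data and to weaker notions of validity \cite{LSP22,BSGM26,Sut26}. When bounds on the errors of black-box regressions are available, their product is known to give the optimal order of the bias in related i.i.d.\ estimation problems \cite{BKW23,JMS25}. These results do not cover local independence. To our knowledge, neither an impossibility theorem nor a test valid under moment bounds alone has been given for it.

In this paper, we show that the answer depends on the alternative, and we locate the dividing line. The null hypothesis is restricted only by an $L_2$ bound, or \emph{budget}, on each coordinate of the drift, or on its distance from a pilot estimate. Let $s_\alpha$ and $s_\beta$ be the parts of the budgets for $X_\alpha$ and $X_\beta$ that the alternative leaves unused. For a smooth diffusion with drift $b$, any number of latent coordinates and observed filtration $\G_t$, put
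\begin{equation}
\Theta=\E\int_0^T\big|\E(\partial_\alpha b_\beta\mid\G_t)+\mathrm{Cov}(b_\alpha,b_\beta\mid\G_t)\big|\,dt .
\label{eq.theta-intro}
\end{equation}
Our main result (Thm.~\ref{thm.main}) has two parts. If $s_\alpha s_\beta<\Theta$, the diffusion is detectable for all finite values of the other budgets. If $s_\alpha s_\beta>\Theta$ and one further conditioning process has a large enough finite budget, then no test has power above its size, at any sample size. For a linear effect, $\Theta$ is the absolute value of its coefficient times $T$. We also prove that delayed effects have no such threshold: they are detectable under \emph{every} finite budget (Thm.~\ref{thm.delay}).

The positive results come from a covariance of increments with harmonic lag weights. Under the null, its mean is controlled by Hilbert's inequality, while a direct effect produces a jump in the lagged covariance that the weights pick up. The analytic phenomenon is the logarithmic growth of triangular truncation \cite{KP70}, and discontinuities of lagged correlations have been used to locate delays in the physics literature \cite{ZCMH19}. For the negative results we construct a null process that imitates the alternative with the smallest possible slack. We borrow from \cite{SP20} the idea of hiding information in the fine structure of the conditioning variable. Here the information has to be transmitted causally and paid for out of the budget. We do this by a multiscale scheme built on a variant of the Brownian Burke theorem \cite{OY01,RP81}.

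The paper proceeds as follows. Sec.~\ref{sec.setup} sets up the problem. Sec.~\ref{sec.test} introduces the test and gives its level and power. Sec.~\ref{sec.hard} establishes the matching impossibility result. Sec.~\ref{sec.linear} sharpens the results for two linear models, and Sec.~\ref{sec.conclusion} concludes. Proofs are in Appx.~\ref{appx.setup}--\ref{appx.linear} and technical lemmas in Appx.~\ref{appx.tech}.

\section{Local independence under moment bounds}
\label{sec.setup}

In this section, we define the null hypothesis, show that every alternative is either detectable or completely undetectable, and introduce the quantity $\Theta$.

Fix a finite set $C$, indices $\beta\in C$ and $\alpha\notin C$, and let $V=C\cup\{\alpha\}$. We observe $N$ i.i.d.\ paths of $X=(X_i)_{i\in V}$ on $[0,T]$. Let $\F_t$ and $\G_t$ be the filtrations generated by $X_C$ and $X$. For a process $f$ we write $\|f\|^2=\E\int_0^T|f_t|^2dt$, with a subscript for the law when needed. For a random variable, $\|\cdot\|_p$ is the $L_p$ norm. Let $\cP$ be the set of laws on $C([0,T];\mathbb{R}^V)$ under which
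\begin{equation}
dX_t=\lambda(t)\,dt+dW_t,\qquad \|\lambda\|<\infty,
\label{eq.model}
\end{equation}
where $\lambda$ is $\G$-progressive and $W$ is a standard $\G$-Brownian motion.

This covers the It\^o processes of \cite{LSW25}. Latent coordinates are removed by projecting the drift on $\G_t$ (Lem.~\ref{lem.entropy}). A constant nondegenerate noise covariance becomes the identity after Gram--Schmidt orthonormalization in the order $\beta$, $C\backslash\beta$, $\alpha$, which preserves both filtrations and only rescales $X_\beta$.

The law of $X(0)$ is arbitrary, but we hold it fixed throughout $\cP$, so that no hardness is inherited from the static problem. The test in Sec.~\ref{sec.test} does not use this law. We write $\W$ for the element of $\cP$ with zero drift.

\subsection{The null hypothesis and a zero-one law}

As in \cite{LSW25}, let $\bmu_t=\lambda_\beta(t)$ and $\mu_t=\E(\bmu_t\mid\F_t)$. Local independence, written $\alpha\not\to\beta\mid C$, means that $\|\bmu-\mu\|=0$.

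Fix a \emph{pilot} $\hat\lambda$, that is, a bounded progressive functional of the path which is continuous in the path for each $t$. The choice $\hat\lambda=0$ gives plain moment bounds. One may also take a drift fitted on separate data.

\begin{definition}[Null hypothesis with budgets]
For $\epsilon\in(0,\infty)^V$, let
\[
\cP_0(\epsilon)=\big\{P\in\cP:\ \alpha\not\to\beta\mid C,\ \ \|\lambda_i-\hat\lambda_i\|_P\le\epsilon_i\ \text{ for all } i\in V\big\}.
\]
A law $Q\in\cP$ is \emph{undetectable} if it lies in the weak closure of $\cP_0(\epsilon)$, and \emph{detectable} otherwise.
\end{definition}

No Markov property, smoothness or limit on the memory is imposed. On $\cP_0(\epsilon)$ we have $\|\lambda_i\|\le\bar\epsilon_i:=\epsilon_i+\sqrt T\sup|\hat\lambda_i|$. The terminology is justified by the next result, an instance of the topological criteria for testability in \cite{DP94,BSGM26}.

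\begin{proposition}
\label{prop.zero-one}
(i) If $Q$ is undetectable, then $\E_Q\phi\le\sup_{P\in\cP_0(\epsilon)}\E_P\phi$ for every $N$ and every test $\phi$ based on $N$ paths.

(ii) For each $\alpha_0\in(0,1)$ there is one sequence of tests, of level $\alpha_0$ on $\cP_0(\epsilon)$ for every $N$, whose type II error decays exponentially in $N$ at every detectable $Q$.
\end{proposition}

The problem is therefore to identify the closure. For an alternative $Q$ with pilot errors $e_i:=\|\lambda_i-\hat\lambda_i\|_Q<\epsilon_i$, we define the \emph{slacks}
\[
s_i=(\epsilon_i^2-e_i^2)^{1/2},\qquad i\in V .
\]
Whenever slacks appear, it is understood that $e_i<\epsilon_i$ for all $i$.

\subsection{Regular alternatives}

The following condition concerns the alternative only. It says that $\bmu$ is a controlled path in the sense of Gubinelli \cite{Gub04}, with remainders measured in $L_4$.

\begin{assumption}
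\label{asm.regular}
Under $Q$ there are constants $a\in(0,\frac12]$ and $K<\infty$ and a $\G$-progressive process $\Gamma$ in $\mathbb{R}^V$ such that, for $0\le s\le t\le T$,
\begin{gather*}
\|\lambda(t)\|_4+\|\Gamma_t\|_4\le K,\qquad \|\Gamma_t-\Gamma_s\|_4\le K(t-s)^a,\\
\|\bmu_t-\bmu_s-\Gamma_s\cdot(X_t-X_s)\|_4\le K(t-s)^{\frac12+a}.
\end{gather*}
We then set $\Theta(Q)=\E_Q\int_0^T|\Gamma_\alpha(t)|\,dt$.
\end{assumption}

For a partially observed diffusion, $\Gamma$ is the gain in the optimal filtering equation.

\begin{proposition}
\label{prop.regular}
Let $d\mathbf{X}=b(\mathbf{X})dt+d\mathbf{W}$ in any finite dimension. Suppose that $b\in C^3$ has bounded derivatives of orders one to three and that $\mathbf{X}(0)$ has all moments. If $X$ consists of some of the coordinates of $\mathbf{X}$, then its law satisfies Asm.~\ref{asm.regular}, and $\Theta$ is given by \eqref{eq.theta-intro}, with $b$ and $\partial_\alpha b_\beta$ evaluated at $\mathbf{X}_t$.
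\end{proposition}

Under full observation, $\Theta=\E\int_0^T|\partial_\alpha b_\beta(X_t)|dt$. This is positive exactly when $b_\beta$ depends on $x_\alpha$.

\section{The harmonic covariance test}
\label{sec.test}

In this section, we prove a moment inequality that holds on the whole null hypothesis, and turn it into a test.

\subsection{A moment inequality under the null}

Take a grid $t_j=j\delta$ with cells $I_j=(t_{j-1},t_j]$, and let $n=\lfloor T/\delta\rfloor$. Let $\psi$ be truncation to $[-L,L]$. For an integer $m\ge1$, define the weights
\[
k_l=\frac1{H_m}\Big(\frac1l-\frac1{m+1}\Big),\quad l=1,\dots,m,\qquad H_m=\sum_{l=2}^{m+1}\frac1l .
\]
They are positive and sum to one. Given a bounded progressive working drift $\bar\lambda$ and path functionals $g_j\in[-1,1]$, put
\[
x_j=g_j\,\psi\Big(\delta^{-\frac12}\int_{I_j}(dX_\alpha-\bar\lambda_\alpha dt)\Big),\qquad
y_j=\delta^{-\frac12}\int_{I_j}(dX_\beta-\bar\lambda_\beta dt)
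\]
for $1\le j\le n$, and $x_j=0$ for other $j$.

\begin{definition}[Harmonic covariance]
At lag zero, we require that $g_j$ is $\G_{t_{j-1}}$-measurable and $\bar\lambda(t)$ is $\G_{(t-(m+1)\delta)_+}$-measurable, and set
\[
S_0=\sum_{i=1}^n\sum_{l=1}^m k_l\,x_{i-l}\,y_i .
\]
At a lag $\tau=r\delta$ with an integer $r>m$, we take $\bar\lambda=0$, allow $g_j$ to be $\G_{t_{j-1}}\vee\F_{t_{j+r-m-1}\wedge T}$-measurable, and set
\[
S_\tau=\sum_{i=1}^n\sum_{l=1}^m k_l\,(x_{i-r-l}-x_{i-r+l})\,y_i .
\]
\end{definition}

In both cases the coefficient of $y_i$ is bounded and $\G_{t_{i-1}}$-measurable. Below, the subscript $-\beta$ means that the coordinate $\beta$ is omitted.

\begin{proposition}
\label{prop.inequality}
If $P\in\cP$ satisfies $\alpha\not\to\beta\mid C$, then
\begin{align*}
|\E_PS_0|&\le\|\lambda_\alpha-\bar\lambda_\alpha\|\,\|\lambda_\beta-\bar\lambda_\beta\|+\frac{\pi}{H_m}\|\lambda_{-\beta}\|\,\|\lambda_\beta\|,\\
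|\E_PS_\tau|&\le\frac{\pi}{H_m}\|\lambda_{-\beta}\|\,\|\lambda_\beta\| .
\end{align*}
\end{proposition}

The term with $H_m\sim\log m$ accounts for all influence of $X_\alpha$ on $X_\beta$ that passes through the conditioning processes. It can be made as small as we wish.

\subsection{Type I and type II error control}

The unknown norms in the first bound are handled by the observable quantities
\begin{equation}
\begin{gathered}
D_i=\int_0^T(\bar\lambda_i-\hat\lambda_i)\{2\,dX_i-(\bar\lambda_i+\hat\lambda_i)dt\},\\
\E D_i=\|\lambda_i-\hat\lambda_i\|^2-\|\lambda_i-\bar\lambda_i\|^2 .
\end{gathered}
\label{eq.D}
\end{equation}
The resulting test is Alg.~\ref{alg.test}.

\begin{algorithm}[htp]
\caption{Harmonic covariance test}
\label{alg.test}
\begin{algorithmic}[1]
\State \textbf{inputs:} $N$ paths, the pilot $\hat\lambda$, the budgets $\epsilon$, the level $\alpha_0$.
\State \textbf{options:} $\tau,\delta,m,L,g$; if $\tau=0$, also $\bar\lambda$ and a constant $c>0$.
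\State Set $\Xi=S_\tau$ and $q_0=\pi\bar\epsilon_\beta|\bar\epsilon_{-\beta}|/H_m$.
\State If $\tau=0$, add $\frac c2D_\alpha+\frac1{2c}D_\beta$ to $\Xi$ and add $\frac c2\epsilon_\alpha^2+\frac1{2c}\epsilon_\beta^2$ to $q_0$.
\State Write $\Xi=\int_0^Tf\cdot dX+F$, with constants $K_1,K_2$ such that $\int_0^T|f|^2dt\le K_1^2$ and $|F|\le K_2$ on every path.
\State \textbf{output:} reject if the sample mean of $\Xi$ exceeds $q_0+\{K_1(1+|\bar\epsilon|)+K_2\}/\sqrt{N\alpha_0}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm.test}
For every $N$ and all options, Alg.~\ref{alg.test} has level $\alpha_0$ on $\cP_0(\epsilon)$. If $Q$ satisfies Asm.~\ref{asm.regular} and $s_\alpha s_\beta<\Theta(Q)$, then some fixed options with $\tau=0$ give power tending to one. In particular, $Q$ is detectable.
\end{theorem}

For delayed effects, no condition on the budgets is needed.

\begin{theorem}
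\label{thm.delay}
Let $0<\tau<T$. Suppose that under $Q\in\cP$,
\[
\lambda_\beta(t)=F_t\big(X_\alpha((t-\tau)_+)\big),
\]
where $F_t(x)$ is a progressive functional of $X_C$ and is $C^2$ in $x$, with $|F_t'|,|F_t''|\le K$. Suppose that $\vartheta_t:=F_t'(X_\alpha(t-\tau))1_{\{\tau\le t\le T\}}$ satisfies $\|\vartheta\|_Q>0$. Then, for every $\epsilon$, some fixed options in Alg.~\ref{alg.test} give power tending to one. In particular, $Q$ is detectable under every budget.
\end{theorem}

The options in these theorems depend on $Q$. By Prop.~\ref{prop.zero-one}(ii), a single test that knows neither $Q$ nor the delay is consistent against all these alternatives.

\section{Hardness and the exact threshold}
\label{sec.hard}

In this section, we show that no test can improve on the condition $s_\alpha s_\beta<\Theta$.

\subsection{Latent extensions}

We first reproduce $Q$ in a larger system where $X_\beta$ reacts to latent variables instead of $X_\alpha$.

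\begin{definition}[Latent extension]
A latent extension of $Q$ is a filtered probability space carrying finite-dimensional processes
\[
dX=\lambda^*dt+dW^*,\qquad dZ=\eta\,dt+dB^*,\qquad Z(0)=0,
\]
and a standard Gaussian vector $U$ that is known at time zero and independent of $X(0)$. Here $(W^*,B^*)$ is a standard Brownian motion, $\|\lambda^*\|+\|\eta\|<\infty$, and $X$ has law $Q$. The \emph{defect} is the $\|\cdot\|$-distance from $\lambda^*_\beta$ to the processes that are progressive for the filtration of $(U,X_C,Z)$.
\end{definition}

The latent variables can be stored in high-frequency oscillations of a conditioning process $X_\gamma$. Storing $U$ is free, and storing $Z$ costs $\|\eta\|^2$.

\begin{proposition}
\label{prop.hide}
Let $\gamma\in C$. Suppose that $Q$ has a sequence of latent extensions whose defects tend to zero, with
\[
\limsup\big\{\|\lambda_i^*-\hat\lambda_i\|^2+1_{\{i=\gamma\}}\|\eta\|^2\big\}<\epsilon_i^2\qquad\text{for all } i\in V.
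\]
If $\gamma=\beta$, suppose also that $\eta=0$. Then $Q$ is undetectable.
\end{proposition}

To build extensions, we need to add hidden noise to the drifts without changing the observed law. The next lemma does this. It is a version of the Burke property \cite{OY01} with random matrix coefficients.

\begin{lemma}
\label{lem.burke}
Let $\mathbf{B}$ be a standard Brownian motion in a filtration $\mathcal{B}_t$, and let $A$ be a progressive matrix process with $\int_0^T|A_t|^2dt<\infty$ almost surely. Let $U$ be standard Gaussian and independent of $\mathcal{B}_T$, and let
\[
dR=\tfrac12AA^\top R\,dt-A\,d\mathbf{B},\qquad R_0=U .
\]
There is an equivalent probability $P^*$, equal to the original one on $\mathcal{B}_T$, under which $\mathbf{B}-\int A^\top R\,dt$ is a Brownian motion in $\mathcal{B}_t\vee\sigma(U)$, and each $R_t$ is standard Gaussian and independent of $\mathcal{B}_t$.
\end{lemma}

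\subsection{The threshold}

We can now state the main result.

\begin{theorem}
\label{thm.main}
Let $Q$ satisfy Asm.~\ref{asm.regular} and let $\gamma\in C\backslash\beta$. Fix budgets $\epsilon_i>e_i$ for $i\ne\gamma$.
\begin{enumerate}
\item[(i)] If $s_\alpha s_\beta<\Theta(Q)$, then $Q$ is detectable for every finite $\epsilon_\gamma$.
\item[(ii)] If $s_\alpha s_\beta>\Theta(Q)$, then $Q$ is undetectable for all sufficiently large finite $\epsilon_\gamma$. That is, at no sample size does any test have power against $Q$ above its size on $\cP_0(\epsilon)$.
\end{enumerate}
\end{theorem}

We outline the proof of (ii). We write $\bmu=\sum_ju_jv_j$, where each $v_j$ is computable from $X_C$ and the latent process, and $du_j=\nu_jdt+w_jdW_\alpha$. Lem.~\ref{lem.burke} lets $X_\beta$ use noisy copies $u_j+R_j$ in place of the $u_j$, and these copies can be transmitted through $X_\gamma$. This consumes slack $\|w\|$ in $X_\alpha$ and $\|v\|$ in $X_\beta$. One term is arranged to have $\|w_j\|\|v_j\|$ close to $\Theta$. The rest of $\bmu$ is spread over dyadic time scales, where it needs arbitrarily little slack and a finite total transmission cost.

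The case $\Theta=0$ matters for causal discovery. It occurs when $X_\alpha$ acts on $X_\beta$ only through latent coordinates and $b_\alpha$ depends only on observed ones. By (ii), such a dependence is undetectable for large $\epsilon_\gamma$, however small the slacks $s_\alpha$ and $s_\beta$ are. The same case yields the analogue of the Shah--Peters theorem.

\begin{corollary}
\label{coro.hard}
Let $|C|\ge2$. A test that has level $\alpha_0$ at all locally independent $P\in\cP$ has power at most $\alpha_0$ against every $Q\in\cP$.
\end{corollary}

\section{Two linear models}
\label{sec.linear}

In this section, we give exact results that require no third process.

\subsection{The Ornstein--Uhlenbeck model}

For the OU model, the imitation can often be carried out with no transmission cost.

\begin{theorem}
\label{thm.ou}
Let $Q$ be the law of $dX=\Phi X\,dt+dW$ with $X(0)=0$. Assume that $s_\alpha^2-s_\beta^2\ge2T\Phi_{\alpha\alpha}$, as is the case when $s_\alpha=s_\beta$ and $\Phi_{\alpha\alpha}\le0$. For every $C\ni\beta$ and all other budgets $\epsilon_i>e_i$, the law $Q$ is detectable if $s_\alpha s_\beta<T|\Phi_{\beta\alpha}|$ and undetectable if $s_\alpha s_\beta>T|\Phi_{\beta\alpha}|$.
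\end{theorem}

In this setting, power against effects of order $N^{-1/2}$ is thus impossible unless $s_\alpha s_\beta=O(N^{-1/2})$. A product-rate condition of the kind used in \cite{CPH23,LSW25} cannot be avoided.

\subsection{A linear delayed effect}

Let $C=\{\beta\}$, $X(0)=0$, $\hat\lambda=0$ and $0<\tau<T$. Let $Q_\theta$ be the law of
\[
dX_\alpha=dW_\alpha,\qquad dX_\beta=\theta X_\alpha((t-\tau)_+)\,dt+dW_\beta .
\]
By Thm.~\ref{thm.delay}, every $\theta\ne0$ is detectable. The next result gives the exact boundary and shows that the harmonic weights attain it.

\begin{theorem}
\label{thm.boundary}
For a constant $\rho>0$, let
\[
\theta_N=\rho\,\frac{\pi\,\epsilon_\alpha\epsilon_\beta}{(T-\tau)\log N}.
\]
If $\rho>1$, then Alg.~\ref{alg.test} with suitable options has power tending to one against $Q_{\theta_N}$. If $\rho<1$, then every sequence of tests of level $\alpha_0$ on $\cP_0(\epsilon)$ has power at most $\alpha_0+o(1)$ against $Q_{\theta_N}$.
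\end{theorem}

\section{Conclusion}
\label{sec.conclusion}

In this paper, we have shown that moment bounds make local independence of It\^o processes partly testable. A regular effect can be imitated by a null process once the product of two slacks exceeds the mean absolute filter gain, and it cannot be imitated below that value. A delayed effect cannot be imitated under any finite bound.

We have not settled the case $s_\alpha s_\beta=\Theta$, nor the smallest $\epsilon_\gamma$ in Thm.~\ref{thm.main}(ii). For nonlinear alternatives with $C=\{\beta\}$, we know that $s_\alpha s_\beta<\Theta$ is sufficient for detection, but not whether it is necessary.

\newpage
\begin{center}
{\huge\bf Appendix}
\end{center}
\appendix

\section{Proof of Section~\ref{sec.setup}}
\label{appx.setup}

\subsection{Proof of Prop.~\ref{prop.zero-one}}

\begin{proof}
(i) Let $P_k\in\cP_0(\epsilon)$ converge weakly to $Q$. Then $P_k^{\otimes N}\to Q^{\otimes N}$ weakly, and $\KL(P_k^{\otimes N}\|\W^{\otimes N})\le N|\bar\epsilon|^2/2$ by Lem.~\ref{lem.entropy}. For measurable $0\le f\le1$ and $t>0$, the entropy inequality gives
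\[
\E_{P_k}f\le t^{-1}\big\{N|\bar\epsilon|^2/2+\log(1+e^t\,\E_\W f)\big\}.
\]
So $\E_{P_k}f$ is small uniformly in $k$ when $\E_\W f$ is small. The same holds for $\E_Qf$, since $Q\ll\W$. Apply this to $f=|\phi-\phi'|$, where $\phi'$ is a continuous test close to $\phi$ in $L_1(\W^{\otimes N})$. It follows that $\E_{P_k}\phi\to\E_Q\phi$.

(ii) Take continuous functions $f_k$ with values in $[0,1]$ that determine weak convergence, and let $D(P,P')^2=\sum_{k\ge1}2^{-k}(\E_Pf_k-\E_{P'}f_k)^2$. The empirical measure satisfies $\E_PD(\hat P_N,P)^2\le1/(4N)$. Reject when $D(\hat P_N,\cP_0(\epsilon))>(4N\alpha_0)^{-1/2}$. Markov's inequality gives the level. A detectable $Q$ is at positive distance from $\cP_0(\epsilon)$, and changing one path changes $D(\hat P_N,Q)$ by at most $1/N$. The bounded differences inequality gives the exponential decay.
\end{proof}

\subsection{Proof of Prop.~\ref{prop.regular}}

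\begin{proof}
Let $\pi_t(f)=\E\{f(\mathbf{X}_t)\mid\G_t\}$, so that $\lambda_i(t)=\pi_t(b_i)$. All moments of $\mathbf{X}_t$ are bounded on $[0,T]$. For $f\in C^2$ whose derivatives up to order two grow at most polynomially, the filtering equation (\cite{FKK72}; \cite[Thm.~8.1]{LS01}) states that
\[
d\pi_t(f)=\pi_t\big(\tfrac12\Delta f+b\cdot\nabla f\big)dt+\sum_{i\in V}\big\{\pi_t(\partial_if)+\pi_t(fb_i)-\pi_t(f)\pi_t(b_i)\big\}dW_i .
\]
Hence $\|\pi_t(f)-\pi_s(f)\|_p=O(|t-s|^{1/2})$ for every $p$. For $f=b_\beta$, call the expression in braces $\Gamma_i(t)$. It is a polynomial in processes $\pi_t(f)$ with $f$ as above, so $\|\Gamma_t-\Gamma_s\|_p=O(|t-s|^{1/2})$. Therefore
\[
\bmu_t-\bmu_s-\Gamma_s\cdot(X_t-X_s)=\int_s^t(\Gamma_r-\Gamma_s)\cdot dW_r+O_{L_4}(t-s)=O_{L_4}(t-s).
\]
Thus Asm.~\ref{asm.regular} holds with $a=1/2$.
\end{proof}

\section{Proof of Section~\ref{sec.test}}
\label{appx.test}

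We use $\K_t$, $\lambda^\dagger$ and $W^\dagger$ from Lem.~\ref{lem.enlarge}. Write $\langle f\rangle_j=\delta^{-1/2}\int_{I_j}f\,dt$, so that $\E\sum_j\langle f\rangle_j^2\le\|f\|^2$. Let $\xi_j$ and $\xi_j^\dagger$ be the increments of $W_\alpha$ and $W^\dagger$ over $I_j$, divided by $\sqrt\delta$. Put
\[
x_j^0=g_j\psi(\xi_j),\qquad x_j^\dagger=g_j\psi(\xi_j^\dagger),\qquad\kappa_L=\E\{\xi_j\psi(\xi_j)\},
\]
with $x_j^0=x_j^\dagger=0$ outside $1\le j\le n$. Note that $\kappa_L\uparrow1$ as $L\to\infty$. Since $\psi$ is odd,
\begin{equation}
\E(x_j^\dagger\mid\K_{t_{j-1}})=0,\qquad\text{and at lag zero also}\qquad\E(x_j^0\mid\G_{t_{j-1}})=0 .
\label{eq.centered}
\end{equation}

\subsection{Proof of Prop.~\ref{prop.inequality}}

\begin{proof}
We begin with two estimates valid under every law in $\cP$. The coefficient of $y_i$ is bounded and $\G_{t_{i-1}}$-measurable. So in expectations we may replace $y_i$ by $\langle\lambda_\beta-\bar\lambda_\beta\rangle_i$.

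At lag zero, $|x_j-x_j^0|\le|\langle\lambda_\alpha-\bar\lambda_\alpha\rangle_j|$, and convolution with $(k_l)$ is a contraction of $\ell_2$. Also, $\E\{x^0_{i-l}\langle\bar\lambda_\beta\rangle_i\}=0$ by \eqref{eq.centered} and the measurability of $\bar\lambda$. Hence
\begin{equation}
\Big|\E S_0-\sum_{i,l}k_l\,\E\{x^0_{i-l}\langle\lambda_\beta\rangle_i\}\Big|\le\|\lambda_\alpha-\bar\lambda_\alpha\|\,\|\lambda_\beta-\bar\lambda_\beta\| .
\label{eq.S0}
\end{equation}
At lag $\tau$, we have $|x_j-x_j^\dagger|\le|\langle\lambda^\dagger\rangle_j|$. Lem.~\ref{lem.hilbert} gives
\begin{equation}
\Big|\E S_\tau-\sum_{i,l}k_l\,\E\{(x^\dagger_{i-r-l}-x^\dagger_{i-r+l})\langle\lambda_\beta\rangle_i\}\Big|\le\frac\pi{H_m}\|\lambda^\dagger\|\,\|\lambda_\beta\| .
\label{eq.Stau}
\end{equation}

Now assume local independence. Then $\|\lambda^\dagger\|\le\|\lambda_{-\beta}\|$ by Lem.~\ref{lem.enlarge}. Moreover, $\langle\lambda_\beta\rangle_i$ is $\K_0$-measurable, so $\E\{x_j^\dagger\langle\lambda_\beta\rangle_i\}=0$ for all $i$ and $j$. The sum in \eqref{eq.Stau} vanishes, which proves the second bound.

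For the first bound, \eqref{eq.centered} gives $\E\{x^0_{i+l}\langle\lambda_\beta\rangle_i\}=0$ for $l\ge1$. We may therefore antisymmetrize the sum in \eqref{eq.S0} without changing it, and then subtract $x^\dagger$ from $x^0$. With $p_j=x_j^0-x_j^\dagger$, the sum equals
\[
\sum_{i,l}k_l\,\E\{(p_{i-l}-p_{i+l})\langle\lambda_\beta\rangle_i\}.
\]
Here $|p_j|\le|\xi_j-\xi_j^\dagger|=|\langle\lambda^\dagger-\lambda_\alpha\rangle_j|$. By Lems.~\ref{lem.enlarge} and \ref{lem.hilbert}, the sum is at most $\pi\|\lambda_{-\beta}\|\|\lambda_\beta\|/H_m$ in absolute value.
\end{proof}

\subsection{Proof of Thm.~\ref{thm.test}}

\begin{proof}
Let $P\in\cP_0(\epsilon)$. Prop.~\ref{prop.inequality}, identity \eqref{eq.D} and the inequality $xy\le\frac c2x^2+\frac1{2c}y^2$ give $\E_P\Xi\le q_0$. Under any law in $\cP$, the It\^o isometry and the Cauchy--Schwarz inequality give
\begin{equation}
\|\Xi\|_2\le K_1(1+\|\lambda\|)+K_2 .
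\label{eq.variance}
\end{equation}
The level follows from Chebyshev's inequality. For the power, it suffices to find options with $\E_Q\Xi>q_0$.

Take $c=s_\beta/s_\alpha$, and let $g_j$ be a version of $\mathrm{sgn}\,\Gamma_\alpha(t_{j-1})$. Fix $m$ and $L$. Let $j=i-l\ge1$ and $s=t_{j-1}$. By Asm.~\ref{asm.regular}, uniformly in $i$ and $t\in I_i$,
\[
\bmu_t=\bmu_s+\Gamma_s\cdot(W_t-W_s)+O_{L_2}(\delta^{\frac12+a}).
\]
The increments of $W$ after $s$ are independent of $\G_s$. Thus
\[
\E_Q\{x_j^0\langle\lambda_\beta\rangle_i\}=\kappa_L\delta\,\E_Q|\Gamma_\alpha(t_{j-1})|+O(\delta^{1+a}),
\]
and the sum in \eqref{eq.S0} tends to $\kappa_L\Theta(Q)$ as $\delta\to0$. Since $\frac c2s_\alpha^2+\frac1{2c}s_\beta^2=s_\alpha s_\beta$, we obtain from \eqref{eq.D} and \eqref{eq.S0} that
\[
\E_Q\Xi-q_0\ge\kappa_L\Theta(Q)-s_\alpha s_\beta-\frac{\pi|\bar\epsilon|^2}{H_m}-(1+c+c^{-1})\|\lambda-\bar\lambda\|_Q^2-o(1).
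\]
Choose $L$ and $m$ large. Next choose $\bar\lambda$ close to $\lambda$ by truncating $\lambda$ and shifting it forward by a small time $h>0$. Finally take $\delta\le h/(m+1)$ small. The right-hand side is then positive. Detectability follows from Prop.~\ref{prop.zero-one}(i).
\end{proof}

\subsection{Proof of Thm.~\ref{thm.delay}}

\begin{proof}
Fix $m$, let $L=1$ and $\delta=\tau/r$, and take
\[
g_j=\frac1{K\delta}\int_{I_{j+r-m-1}}\vartheta_t\,dt .
\]
These weights lie in $[-1,1]$ and have the required measurability. We evaluate the sum in \eqref{eq.Stau} under $Q$ as $r\to\infty$.

The function $F_t$ is $\K_0$-measurable, so $\langle\lambda_\beta\rangle_i$ is $\K_{(t_{i-r})_+}$-measurable. By \eqref{eq.centered}, the terms with $x^\dagger_{i-r+l}$ vanish. Now let $j=i-r-l\ge1$, $s=t_{j-1}$ and $t\in I_i$. Taylor's formula gives
\begin{gather*}
\lambda_\beta(t)=F_t(X_\alpha(s))+F_t'(X_\alpha(s))(W^\dagger_{t-\tau}-W^\dagger_s)+\mathrm{rem}_t,\\
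|\mathrm{rem}_t|\le K\int_s^{t-\tau}|\lambda^\dagger|+K|X_\alpha(t-\tau)-X_\alpha(s)|^2 .
\end{gather*}
The windows $[s,t_{i-r}]$ have length at most $(m+1)\delta$ and bounded overlap. Hence $\sum_i\sup_{t\in I_i}\E|\mathrm{rem}_t|=O(1)$, and the remainders contribute $O(\sqrt\delta)$ in total. The first term contributes zero by \eqref{eq.centered}. For each $l$, the second term contributes
\[
\kappa_1\sum_i\int_{I_i}\E_Q\{g_{i-r-l}\,F_t'(X_\alpha(s))\}\,dt\ \longrightarrow\ \kappa_1\|\vartheta\|_Q^2/K,
\]
because $F_t'$ is Lipschitz and translations are continuous in $L_2$. Therefore
\[
\liminf_{r\to\infty}\,(\E_QS_\tau-q_0)\ge\frac{\kappa_1\|\vartheta\|_Q^2}{K}-\frac{\pi(\|\lambda\|_Q^2+|\bar\epsilon|^2)}{H_m}.
\]
This is positive for large $m$, and we conclude as in Thm.~\ref{thm.test}.
\end{proof}

\section{Proof of Section~\ref{sec.hard}}
\label{appx.hard}

\subsection{Proof of Prop.~\ref{prop.hide}}

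\begin{proof}
Fix a large $K_0\ge T\sup|\hat\lambda|^2$ and then a small $\zeta\in(0,1)$. Take an extension far along the sequence, with defect below $\zeta$, and let $P^*$ be the law of $(U,X,Z)$. By Lem.~\ref{lem.entropy}(i), we may assume that its drifts are functionals of $(U,X,Z)$. The projection increases neither the defect nor the norms in the hypothesis.

\emph{Step 1: elementary drifts.} Call a drift elementary if, for some uniform partition of $[0,T]$, it vanishes on the first cell and equals on each later cell a bounded function of $U$ and of the grid values of $(X,Z)$ up to the left endpoint. Such drifts are dense among square-integrable progressive processes. So there is an elementary $(\lambda^{(1)},\eta^{(1)})$ within $2\zeta$ of $(\lambda^*,\eta)$ for which $\lambda^{(1)}_\beta$ does not involve $X_\alpha$. If $\eta=0$, we take $\eta^{(1)}=0$. By Lem.~\ref{lem.entropy}(iii), the law $P^{(1)}$ with this drift satisfies $\TV(P^*,P^{(1)})\le\zeta$.

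\emph{Step 2: control of the budgets.} Let $\mathcal{E}=\int_0^T(|\lambda^{(1)}|^2+|\eta^{(1)}|^2)dt$. Then $\E^*\mathcal{E}\le K'$ for a constant $K'$ that depends only on $\bar\epsilon$. Since $\int_0^\infty P^*(\mathcal{E}>K)\,dK\le K'$, there is $K\in[K_0,K_0^2]$ with
\[
KP^*(\mathcal{E}>K)\le K'/\log K_0 .
\]
Set $\lambda^{(1)}_\beta$ to zero from the first cell on which its own running integral of squares would exceed $K$. Do the same, separately, for the vector of all remaining drifts. The result $(\lambda^{(2)},\eta^{(2)})$ is elementary, and $\lambda^{(2)}_\beta$ still does not involve $X_\alpha$. Its law $P^{(2)}$ agrees with $P^{(1)}$ on $\{\mathcal{E}\le K\}$. Hence
\[
\TV(P^*,P^{(2)})\le P^*(\mathcal{E}>K)+2\zeta .
\]
For $p=1,2$, let $c_i^{(p)}=\int_0^T\{(\lambda_i^{(p)}-\hat\lambda_i)^2+1_{\{i=\gamma\}}|\eta^{(p)}|^2\}dt$. We have $c_i^{(2)}\le4K$ everywhere, and $c_i^{(2)}=c_i^{(1)}$ on $\{\mathcal{E}\le K\}$. Therefore
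\[
\E^{(2)}c_i^{(2)}\le\E^*c_i^{(1)}+\frac{8K'}{\log K_0}+8K_0^2\zeta .
\]
So we can make $P^{(2)}$ arbitrarily close to $P^*$ in total variation while keeping $\E^{(2)}c_i^{(2)}<\epsilon_i^2$ for all $i$. It remains to show that the $X$-marginal of $P^{(2)}$ lies in the closure of $\cP_0(\epsilon)$.

\emph{Step 3: storing $U$ and $Z$ in $X_\gamma$.} Work under $P^{(2)}$, with noises $(W,B)$ and cell length $\delta$. For an integer $J$, let $h_j(t)=\sqrt2\cos\{2\pi(J+j)t/\delta\}$. On every cell these functions are orthogonal, integrate to zero, and have squared norm $\delta$. Let $k=\dim Z$, and write $\Delta_I$ for the increment over a cell $I$. Define $X^J$ by changing only the coordinate $\gamma$: on $I$,
\[
dX^J_\gamma=dX_\gamma+\frac1\delta\sum_{j=1}^k\Big(\Delta_IZ_j-\int_Ih_j\,dW_\gamma\Big)h_j(t)\,dt .
\]
On the first cell, add the analogous terms with $h_{k+j}$ in place of $h_j$ and $\sqrt\delta\,U_j$ in place of $\Delta_IZ_j$.

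The process $X^J$ has the same grid values as $X$. Also, $\int_Ih_j\,dX^J_\gamma=\Delta_IZ_j$, and $U$ is recovered from the first cell in the same way. Thus $\lambda^{(2)}$ and $\eta^{(2)}$ are progressive functionals of $X^J$, and $\lambda^{(2)}_\beta$ is a progressive functional of $X^J_C$. Since $\Delta_IZ_j=\delta\eta_j^{(2)}+\Delta_IB_j$, we have
\[
dX^J_\gamma=\Big(\lambda_\gamma^{(2)}+\sum_j\eta_j^{(2)}h_j\Big)dt+dW^J_\gamma .
\]
Here $W^J$ arises from $W$ by replacing finitely many orthonormal Gaussian coefficients with the independent standard Gaussians $\Delta_IB_j/\sqrt\delta$ and $U_j$. It is therefore a Brownian motion independent of $X(0)$. The equation for $X^J$ is solved cell by cell, so $X^J$ and $(X(0),W^J)$ generate the same filtration. Hence the law of $X^J$ belongs to $\cP$. It is locally independent, because the oscillating drift is absent when $\gamma=\beta$.

As $J\to\infty$, the primitives of the $h_j$ tend to zero uniformly. So $X^J\to X$ uniformly in probability, and $\|\hat\lambda(X^J)-\hat\lambda(X)\|\to0$. We have $\int_0^T(\sum_j\eta_j^{(2)}h_j)^2dt=\int_0^T|\eta^{(2)}|^2dt$, and the cross term with $\lambda^{(2)}_\gamma-\hat\lambda_\gamma(X)$ tends to zero by the Riemann--Lebesgue lemma. The squared pilot errors of $X^J$ thus converge to $\E^{(2)}c_i^{(2)}<\epsilon_i^2$. Its law lies in $\cP_0(\epsilon)$ for all large $J$.
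\end{proof}

\subsection{Proof of Lem.~\ref{lem.burke}}

\begin{proof}
The equation is linear, so $R_t=M_tU+r_t$ with $\mathcal{B}_t$-measurable $M_t$ and $r_t$. By Liouville's formula, $\log\det M_t=\frac12\int_0^t|A|^2ds$, where $|\cdot|$ is the Frobenius norm. It\^o's formula gives
\[
d\big(\tfrac12|R|^2\big)=\tfrac12|A^\top R|^2dt-R^\top A\,d\mathbf{B}+\tfrac12|A|^2dt .
\]
With $\varphi$ the standard Gaussian density, it follows that
\[
\Lambda_t:=\exp\Big(\int_0^tR^\top A\,d\mathbf{B}-\frac12\int_0^t|A^\top R|^2ds\Big)=\frac{\varphi(M_tU+r_t)\det M_t}{\varphi(U)} .
\]
Integrate over $U$ and change variables. For bounded $f$ we get
\[
\E\{\Lambda_tf(R_t)\mid\mathcal{B}_T\}=\int f\varphi .
\]
In particular, $\E\Lambda_t=1$, so $\Lambda$ is a martingale in $\mathcal{B}_t\vee\sigma(U)$. Let $P^*$ have density $\Lambda_T$. The last display gives the claims on $\mathcal{B}_T$ and $R_t$. Girsanov's theorem gives the remaining claim.
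\end{proof}

\subsection{Proof of Thm.~\ref{thm.main}}
\label{appx.main}

\begin{proof}
Part (i) follows from Thm.~\ref{thm.test}, since $\cP_0(\epsilon)$ increases with $\epsilon_\gamma$. We prove (ii).

\emph{Step 1: from products to latent extensions.} Let $X\sim Q$, let $B_0,\dots,B_k$ be independent Brownian motions that are independent of $X$, and let $\mathcal{B}_t$ be the joint filtration. Let $dZ_0=\eta_0dt+dB_0$ with $Z_0(0)=0$, where $\eta_0$ is bounded and $\G$-progressive. A \emph{block} is a triple $(u_j,v_j,\sigma_j)$ in which $\sigma_j>0$ is a constant, $v_j$ is continuous and adapted to $(X_C,Z_0)$, and
\[
du_j=\nu_j\,dt+w_j\,dW_\alpha,\qquad u_j(0)=0,
\]
with $\mathcal{B}$-progressive $\nu_j$ and $w_j$.

Given $k$ blocks, apply Lem.~\ref{lem.burke} to $\mathbf{B}=(W,B_0,\dots,B_k)$. Let row $j$ of $A$ have the entries $w_j$, $v_j$ and $-\sigma_j$ in the columns of $W_\alpha$, $W_\beta$ and $B_j$, and zeros elsewhere. Under $P^*$ the law of $X$ is still $Q$. Its drifts in the larger filtration are
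\[
\lambda_\alpha^*=\lambda_\alpha+w\cdot R,\qquad\lambda_\beta^*=\bmu+v\cdot R,\qquad\lambda_i^*=\lambda_i\ \text{ otherwise}.
\]
Moreover, $B_0^*=B_0$ and $dB_j=-\sigma_jR_jdt+dB_j^*$ for $j\ge1$. Since $R_t$ is standard Gaussian and independent of $\mathcal{B}_t$,
\begin{equation}
\|\lambda_\alpha^*-\hat\lambda_\alpha\|^2=e_\alpha^2+\|w\|^2,\qquad\|\lambda_\beta^*-\hat\lambda_\beta\|^2=e_\beta^2+\|v\|^2 .
\label{eq.costs}
\end{equation}
Let $Y_j=u_j+R_j$, so that $Y(0)=U$. The terms in $dW_\alpha$ cancel in $dY_j$. Substituting $dW_\beta=dX_\beta-\bmu\,dt$ and $R_j=Y_j-u_j$, we find
\begin{equation}
dY_j=-\tfrac12\sigma_j^2Y_j\,dt-v_j\,dX_\beta+\sigma_j\,dZ_j,\qquad dZ_j:=\eta_j\,dt+dB_j^*,
\label{eq.Y}
\end{equation}
where
\begin{equation}
\sigma_j\eta_j=\nu_j+\tfrac12\sigma_j^2u_j+\tfrac12w_j(w\cdot R)+v_j\big(\tfrac12v\cdot R+\bmu\big).
\label{eq.eta}
\end{equation}
By \eqref{eq.Y}, the process $Y$ is adapted to $(U,X_C,Z)$, where $Z=(Z_0,\dots,Z_k)$. Furthermore, $\lambda_\beta^*=v\cdot Y+(\bmu-u\cdot v)$. If $\|v\|$, $\|w\|$ and $\|\eta\|$ are finite, we thus have a latent extension with defect at most $\|\bmu-u\cdot v\|$.

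\emph{Step 2: a multiscale expansion of $\bmu$.} For $t<0$ set $\bmu_t=0$, $\Gamma_t=0$ and $X_t=X_0$. For $0<h\le1$ write $f^h_t=h^{-1}\int_{t-h}^tf_s\,ds$, so that $\dot f^h_t=(f_t-f_{t-h})/h$. Define
\[
M_h=\bmu^h+\Gamma^h\cdot(X-X^h).
\]
Then $\|M_h-\bmu\|\to0$ as $h\to0$, and
\begin{gather*}
M_h-M_{2h}=p\cdot(X-X^h)+q,\\
p=\Gamma^h-\Gamma^{2h},\qquad q=\bmu^h-\bmu^{2h}-\Gamma^{2h}\cdot(X^h-X^{2h}).
\end{gather*}
Both $p$ and $q$ are absolutely continuous and vanish at $t=0$. Let
\[
\omega=\omega_h(t)=h^a+h^{-1/2}e^{-t/h}.
\]
It satisfies $|\dot\omega|\le\omega/h$, $h\omega\le2h^{1/2}$ and $\int_0^T\omega\,dt\lesssim h^a$. We claim that, with constants independent of $t$ and $h$,
\begin{equation}
\begin{gathered}
\|X_t-X_t^h\|_4+h\|\dot X^h_t\|_4\lesssim h^{1/2},\\
\|p_t\|_4+h\|\dot p_t\|_4\lesssim\omega,\qquad\|q_t\|_2+h\|\dot q_t\|_2\lesssim h^{1/2}\omega .
\end{gathered}
\label{eq.scale}
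\end{equation}
The first bound follows from \eqref{eq.model} and the $L_4$ bound on $\lambda$. For $t\le2h$, the other two left-hand sides are $O(1)$, while $\omega\ge e^{-2}h^{-1/2}$. For $t>2h$, the bound on $p$ follows from the H\"older condition on $\Gamma$. For $q$, expand $\bmu$ on $[s,t]$ around $s=t-2h$ by Asm.~\ref{asm.regular}. This gives
\begin{align*}
q_t&=(\Gamma_s-\Gamma_t^{2h})\cdot(X_t^h-X_t^{2h})+O_{L_2}(h^{a+\frac12}),\\
\dot q_t&=(\Gamma_s-\Gamma_t^{2h})\cdot(\dot X_t^h-\dot X_t^{2h})-\dot\Gamma_t^{2h}\cdot(X_t^h-X_t^{2h})+O_{L_2}(h^{a-\frac12}).
\end{align*}
Since $\|\Gamma_s-\Gamma_t^{2h}\|_4+h\|\dot\Gamma_t^{2h}\|_4\lesssim h^a$, H\"older's inequality proves \eqref{eq.scale}.

We now write $M_h-M_{2h}=\sum_{i\in V}u_iv_i$, using blocks with $\sigma_i=h^{-1/2}$ and
\begin{align*}
u_i&=(h/\omega)^{1/2}p_i,&v_i&=(\omega/h)^{1/2}(X_i-X_i^h),\qquad i\in C,\\
u_\alpha&=\omega^{-1/2}\{p_\alpha(X_\alpha-X_\alpha^h)+q\},&v_\alpha&=\omega^{1/2}.
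\end{align*}
Here $w_i=0$ for $i\in C$, and $w_\alpha=\omega^{-1/2}p_\alpha$. By \eqref{eq.scale} and the product rule, each of these blocks satisfies
\begin{equation}
\|v_i(t)\|_4+\|w_i(t)\|_4+\|\sigma_iu_i(t)\|_2+\|\nu_i(t)/\sigma_i\|_2\lesssim\omega_h(t)^{1/2}.
\label{eq.block}
\end{equation}

\emph{Step 3: the coarsest scale.} Let $c^2=s_\beta/s_\alpha$, and let $f$ be the truncation of $c|\Gamma_\alpha|^{1/2}$ to $[1/K,K]$. As $K\to\infty$, dominated convergence and the hypothesis $\Theta<s_\alpha s_\beta$ give
\[
\|f\|^2\to c^2\Theta<s_\beta^2,\qquad\|\Gamma_\alpha/f\|^2\to\Theta/c^2<s_\alpha^2 .
\]
Fix $K$ with $\|f\|<s_\beta$ and $\|\Gamma_\alpha/f\|<s_\alpha$.

For a small $h_0>0$, take $\eta_0=f/h_0$, and set $Z_0(t)=0$ for $t<0$. Let $\tilde f_t$ be the truncation of $Z_0(t)-Z_0(t-h_0)$ to $[1/K,K]$. The principal block is
\[
v_*=\tilde f^{h_0},\qquad u_*=\frac{\bmu^{h_0}+\Gamma_\alpha^{h_0}(X_\alpha-X_\alpha^{h_0})}{v_*},\qquad\sigma_*=1 .
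\]
The process $v_*$ is adapted to $Z_0$, takes values in $[1/K,K]$, and has a bounded derivative. So $w_*=\Gamma_\alpha^{h_0}/v_*$. For $t\ge h_0$ we have $Z_0(t)-Z_0(t-h_0)=f_t^{h_0}+O_{L_2}(h_0^{1/2})$. Consequently,
\[
\|v_*-f\|\to0\quad\text{and}\quad\|w_*-\Gamma_\alpha/f\|\to0\qquad\text{as }h_0\to0 .
\]
The rest of $M_{h_0}$ is represented by the blocks $u_i=h_0^{1/4}\Gamma_i^{h_0}$, $v_i=h_0^{-1/4}(X_i-X_i^{h_0})$, $\sigma_i=1$, for $i\in C$. They have $w_i=0$ and $\|v_i\|^2\lesssim h_0^{1/2}$. For fixed $h_0$, the left-hand side of \eqref{eq.block} is bounded on $[0,T]$ for every block of this step.

\emph{Step 4: summation.} Use the blocks of Step 3 together with those of Step 2 for $h=2^{-1}h_0,\dots,2^{-J}h_0$. The sum telescopes to $u\cdot v=M_{2^{-J}h_0}$, so the defect tends to zero as $J\to\infty$. By \eqref{eq.block},
\[
\|v\|^2\le\|v_*\|^2+O(h_0^a),\qquad\|w\|^2\le\|w_*\|^2+O(h_0^a),
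\]
uniformly in $J$. Fix $h_0$ so small that $\sup_J\|v\|<s_\beta$ and $\sup_J\|w\|<s_\alpha$.

It remains to bound $\eta$, with constants that may now depend on $h_0$. Let $\Omega(t)=1+\sum_{j\ge1}\omega_{2^{-j}h_0}(t)$, which is integrable. By \eqref{eq.block}, $\|v(t)\|_4^2+\|w(t)\|_4^2\lesssim\Omega(t)$. For a block $j$ of scale $h$, formula \eqref{eq.eta} and the independence of $R_t$ and $\mathcal{B}_t$ give
\[
\|\eta_j(t)\|_2^2\lesssim\omega_h(t)+h\,\omega_h(t)\,\Omega(t)\lesssim\omega_h(t)+h^{1/2}\Omega(t).
\]
The blocks of Step 3 contribute $O(\Omega(t))$, and $\eta_0$ is bounded. Summing over the scales and integrating in $t$ yields $\sup_J\|\eta\|<\infty$. By \eqref{eq.costs}, Prop.~\ref{prop.hide} applies whenever $\epsilon_\gamma^2>e_\gamma^2+\sup_J\|\eta\|^2$.
\end{proof}

\subsection{Proof of Coro.~\ref{coro.hard}}

\begin{proof}
Truncate the drift of $Q$ and take a backward moving average. This gives bounded progressive drifts, uniformly Lipschitz in $t$, that approximate $\lambda$ in $\|\cdot\|_Q$. By Lem.~\ref{lem.entropy}(iii), their laws approximate $Q$ in total variation. Each of them satisfies Asm.~\ref{asm.regular} with $\Gamma=0$, and is therefore undetectable for some finite $\epsilon$ by Thm.~\ref{thm.main}(ii). The power is at most $\alpha_0$ against each of these laws, and hence against $Q$.
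\end{proof}

\section{Proof of Section~\ref{sec.linear}}
\label{appx.linear}

\subsection{Proof of Thm.~\ref{thm.ou}}

\begin{proof}
By Prop.~\ref{prop.regular}, $\Theta=T|\Phi_{\beta\alpha}|$, so Thm.~\ref{thm.test} gives detectability. Suppose now that $s_\alpha s_\beta>T|\Phi_{\beta\alpha}|$. Take a constant $w$ slightly below $s_\alpha/\sqrt T$, and let $v=\Phi_{\beta\alpha}/w$. Then $Tw^2<s_\alpha^2$, $Tv^2<s_\beta^2$, and
\[
\sigma^2:=w^2-v^2-2\Phi_{\alpha\alpha}>0 .
\]
Apply Step 1 of Appx.~\ref{appx.main}, without $Z_0$, to the single block $(wX_\alpha,v,\sigma)$. Here $\bmu=vu+\Phi_{\beta C}X_C$ and $\nu=\Phi_{\alpha\alpha}u+w\Phi_{\alpha C}X_C$. Formula \eqref{eq.eta} becomes
\[
\sigma\eta_1=\tfrac12(w^2+v^2)Y+(w\Phi_{\alpha C}+v\Phi_{\beta C})X_C .
\]
By \eqref{eq.Y}, $Y$ therefore solves a linear equation driven by $X_C$ and $B_1^*$ alone, with $Y(0)=U$. We may take the driftless process $B_1^*$ as the latent process. Since $\lambda_\beta^*=vY+\Phi_{\beta C}X_C$, the defect is zero. Now \eqref{eq.costs} and Prop.~\ref{prop.hide} with $\gamma=\beta$ finish the proof.
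\end{proof}

\subsection{Proof of Thm.~\ref{thm.boundary}}

\begin{proof}
Write $\ell=T-\tau$ and $\theta=\theta_N$.

\emph{The case $\rho>1$.} Choose $L$ with $\kappa_L\rho>1$. Take $g_j=1$, $r=\lceil N/\log N\rceil$, $\delta=\tau/r$ and $m=\lfloor r/\log N\rfloor$. Then $H_m\sim\log N$, $m\delta\to0$, $n=o(N)$ and $q_0=\pi\epsilon_\alpha\epsilon_\beta/H_m$. Under $Q_\theta$ we have $\E(x_{i-r+l}y_i)=0$, and $\E(x_{i-r-l}y_i)=\theta\kappa_L\delta$ whenever $i-r-l\ge1$. Hence
\[
\E S_\tau\ge\theta\kappa_L\{\ell-(m+1)\delta\}=\{\kappa_L\rho+o(1)\}\,q_0 .
\]
By Lem.~\ref{lem.hilbert}, we may take $K_1=\pi L\sqrt n/H_m$ and $K_2=0$. The margin in Alg.~\ref{alg.test} is then $o(q_0)$. By \eqref{eq.variance}, so is the standard deviation of the sample mean. The power tends to one.

\emph{The case $\rho<1$.} We explain the leading Karhunen--Lo\`eve coefficients by common Gaussian factors, as in Wyner's common information problem \cite{Wyn75}. Let $\varsigma_k=\ell/\{\pi(k-\frac12)\}$ and
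\[
a_k=\sqrt{\tfrac2\ell}\int_0^\ell\cos(t/\varsigma_k)\,dX_\alpha(t),\qquad b_k=\sqrt{\tfrac2\ell}\int_0^\ell\sin(t/\varsigma_k)\,dX_\beta(\tau+t).
\]
Both trigonometric systems are orthonormal bases of $L_2[0,\ell]$. Under $Q_\theta$ the pairs $(a_k,b_k)$ are independent. With $r_k=\theta\varsigma_k$, the variables $a_k$ and $b_k-r_ka_k$ are independent standard Gaussians. The increments of $X_\alpha$ after $\ell$ and of $X_\beta$ before $\tau$ are independent Brownian motions, independent of all these pairs.

Let $Q'$ be obtained by replacing $r_k$ with zero for $k>N$. Then
\[
\KL\big(Q_\theta^{\otimes N}\,\|\,Q'^{\otimes N}\big)=\frac N2\sum_{k>N}r_k^2=O(\theta^2)\to0 .
\]
By Pinsker's inequality and Prop.~\ref{prop.zero-one}(i), it suffices to show that $Q'$ is undetectable for large $N$.

Let $c=\epsilon_\alpha/\epsilon_\beta$ and $U\sim\mathcal{N}(0,I_N)$. Given $U$, draw independently, for $k\le N$,
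\[
a_k\sim\mathcal{N}\big(\sqrt{cr_k}\,U_k,\ 1-cr_k\big),\qquad b_k\sim\mathcal{N}\big(\sqrt{r_k/c}\,U_k,\ 1+r_k^2-r_k/c\big),
\]
and let everything else be as under $\W$. The variances are positive for large $N$. Unconditionally, $a_k$ and $b_k$ have variances $1$ and $1+r_k^2$ and covariance $r_k$, so $X\sim Q'$. Given $U$, the processes $X_\alpha$ and $X_\beta$ are independent. By Lem.~\ref{lem.entropy}(ii), each has a drift adapted to $U$ and its own past, and the formula for Gaussian relative entropy gives
\[
\|\lambda_\alpha^*\|^2=-\sum_{k\le N}\log(1-cr_k),\qquad\|\lambda_\beta^*\|^2=\sum_{k\le N}\big\{r_k^2-\log(1+r_k^2-r_k/c)\big\}.
\]
We have $\sum_{k\le N}r_k\to\rho\,\epsilon_\alpha\epsilon_\beta$ and $\sum_kr_k^2\to0$. So the two squared norms converge to $\rho\epsilon_\alpha^2$ and $\rho\epsilon_\beta^2$. This is a latent extension of $Q'$ with no process $Z$ and zero defect. Prop.~\ref{prop.hide} with $\gamma=\beta$ applies for large $N$.
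\end{proof}

\section{Technical lemmas}
\label{appx.tech}

The first lemma collects the innovation theorem and Girsanov's theorem under finite entropy.

\begin{lemma}[\cite{Fol85,Leo12}; {\cite[Ch.~7]{LS01}}]
\label{lem.entropy}
Let $P$ be the law of $(\zeta,Y)$, where $\zeta$ takes values in a Polish space and $Y$ is a continuous process with $Y_0=0$. Let $\mathcal{Y}_t$ be generated by $\zeta$ and $(Y_s)_{s\le t}$. Let $P^0$ be the law under which $\zeta$ has the same marginal and $Y$ is an independent standard Brownian motion. Say that $Y$ has drift $f$ in a filtration if $f$ is progressive, $\|f\|<\infty$, and $Y-\int f\,dt$ is a standard Brownian motion in that filtration.
\begin{enumerate}
\item[(i)] If $Y$ has drift $f$ in a filtration containing $\mathcal{Y}$, then it has drift $\E(f_t\mid\mathcal{Y}_t)$ in $\mathcal{Y}$.
\item[(ii)] $\KL(P\|P^0)<\infty$ if and only if $Y$ has a drift $f$ in $\mathcal{Y}$. In that case $\KL(P\|P^0)=\frac12\|f\|^2$.
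\item[(iii)] If in addition $P'$ has the same $\zeta$-marginal and a bounded drift $f'$ in $\mathcal{Y}$, then $\KL(P\|P')=\frac12\|f-f'\|_P^2$. By Pinsker's inequality, $\TV(P,P')\le\frac12\|f-f'\|_P$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem.enlarge}
Let $P\in\cP$ and $\K_t=\G_t\vee\F_T$. Then $dX_\alpha=\lambda^\dagger dt+dW^\dagger$ for a $\K$-progressive $\lambda^\dagger$ and a $\K$-Brownian motion $W^\dagger$, and
\[
\|\lambda^\dagger-\lambda_\alpha\|^2\le\|\lambda^\dagger\|^2\le\|\lambda\|^2-\|\mu\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\zeta=(X(0),X_C)$ and $Y=X_\alpha-X_\alpha(0)$. Under $\W$, the process $Y$ is a Brownian motion independent of $\zeta$. The chain rule for relative entropy and Lem.~\ref{lem.entropy}(ii) show that $\lambda^\dagger$ exists and that
\[
\tfrac12\|\lambda\|^2=\KL(P\|\W)=\KL(P_\zeta\|\W_\zeta)+\tfrac12\|\lambda^\dagger\|^2 .
\]
By Lem.~\ref{lem.entropy}(i) and (ii), $2\,\KL(P_\zeta\|\W_\zeta)=\|\E(\lambda_C\mid\G_0\vee\F_\cdot)\|^2\ge\|\mu\|^2$. This is the second inequality. By Lem.~\ref{lem.entropy}(i) applied to the $\G$-adapted process $X_\alpha$ (the innovation argument works in any filtration between its own and $\K$), and by uniqueness of the semimartingale decomposition, $\lambda_\alpha(t)=\E(\lambda_t^\dagger\mid\G_t)$. This gives the first inequality.
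\end{proof}

\begin{lemma}[Hilbert's inequality with Fej\'er weights]
\label{lem.hilbert}
The map $p\mapsto\big(\sum_{l=1}^mk_l(p_{i-l}-p_{i+l})\big)_{i\in\mathbb{Z}}$ has norm at most $\pi/H_m$ on $\ell_2(\mathbb{Z})$.
\end{lemma}

\begin{proof}
The modulus of its Fourier multiplier at $x\in(0,2\pi)$ is
\[
\frac2{H_m}\Big|\sum_{l=1}^m\Big(1-\frac l{m+1}\Big)\frac{\sin lx}l\Big| .
\]
The sum is a Fej\'er mean of the function $(\pi-x)/2$. The Fej\'er kernel is a probability density, so the sum is at most $\pi/2$ in absolute value.
\end{proof}

\end{document}
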